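# A Sharp Statistical Query Threshold for Function-on-Function Geometric Quantile Regression with Monotone Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wan, Yu and Zhou model a conditional geometric quantile of a functional response by passing linear indices through known links, one for each response coordinate. Their rates concern exact minimizers of a nonconvex criterion, while their algorithm is local. We ask when such rates can be attained efficiently.

We consider correctly specified models with known bases, $m$ response coordinates and $p$ predictor coordinates. The link slopes lie in $[1,\kappa]$. The conditional score satisfies a growth condition and points within an angle $\alpha<\pi/2$ of the displacement from the quantile. If $\kappa<\cot^2(\alpha/2)$, then for bounded coefficients and predictor fourth moments, one pass over $n$ observations attains squared error $O(p/n)$.

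This threshold is sharp for statistical query algorithms. Suppose that $\kappa>\cot^2(\alpha/2)$, that $m$ is large and fixed, and that the quantile index $\tau$ has a finite basis expansion with $\|\tau\|<\sin\alpha$. We construct smooth links and a heteroscedastic model with a Gaussian predictor in which the exact minimizer needs $O(p)$ observations. In this model, algorithms making polynomially many statistical queries fail at sample size $p^{2-\xi}$ for every $\xi>0$, and so do low-degree tests. For every $\kappa>1$ and $m\ge2$, the exponent $2$ can be replaced by any constant once $\alpha$ is close enough to $\pi/2$.

The paper proceeds as follows. Section 1 introduces the model, the alignment condition and the models of computation. Section 2 gives the algorithm. Section 3 states the results, and Section 4 compares them with earlier work. Section 5 proves the technical lemmas, including the construction behind both lower bounds. Sections 6 and 7 prove the theorems and the corollary.

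## 1 Preliminaries

### 1.1 The Model

Let $Y$ take values in a separable infinite-dimensional Hilbert space $\mathcal H_Y$. For $\|\tau\|<1$, put $\rho_\tau(y)=\|y\|+\langle\tau,y\rangle$. The geometric $\tau$-quantile of $Y$ minimizes $\mathbb E\{\rho_\tau(Y-u)-\rho_\tau(Y)\}$ over $u$ (Chaudhuri, 1996; Chakraborty and Chaudhuri, 2014).

We use the structured operator class of Li et al. (n.d.), with known bases and no truncation error. Let $\phi_1,\phi_2,\ldots$ be the response basis. Identify $V=\operatorname{span}(\phi_1,\ldots,\phi_m)$ with $\mathbb R^m$, and let $\Pi$ be the orthogonal projection onto $V$. Let $Z\in\mathbb R^p$ contain the first $p$ standardized principal component scores of the predictor, which we treat as observed. The model is

$$Q_{Y|Z=z}(\tau)=F(B^*z),\qquad F(s)=(f_1(s_1),\ldots,f_m(s_m)),\qquad B^*\in\mathbb R^{m\times p},\tag{1.1}$$

with known links $f_i$. The population risk is $R(B)=\mathbb E\{\rho_\tau(Y-F(BZ))-\rho_\tau(Y)\}$, and $R_n$ is its empirical version for $n$ independent observations.

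We write $\mathbf 1$ for the all-ones vector in $V$, $\angle$ for the angle between two vectors, and $\mathrm{He}_j$ for the monic Hermite polynomials of $N(0,1)$.

### 1.2 Alignment of the Conditional Score

With the convention $0/0=0$, define

$$\psi(u,y)=\Pi\left(\frac{u-y}{\|u-y\|}-\tau\right),\qquad G_z(u)=\mathbb E\{\psi(u,Y)\mid Z=z\},\qquad u\in V.$$

For $0\le\alpha<\pi/2$ and $c>0$, call $G:V\to V$ *$(\alpha,c)$-aligned at $q$* if $G(q)=0$ and, for all $d\in V$,

$$\langle G(q+d),d\rangle\ge\cos\alpha\,\|G(q+d)\|\|d\|,\qquad \langle G(q+d),d\rangle\ge c\min(\|d\|^2,\|d\|).\tag{1.2}$$

Convex combinations preserve this property. The first inequality is a one-point form of $\delta$-monotonicity (Kovalev, 2007). The second is an identification condition. For a bounded Lipschitz map, the second implies the first with some $\alpha<\pi/2$.

We impose three conditions, with a constant $M$.

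- **C₁.** Each $f_i$ is differentiable and $1\le f_i'\le\kappa$.
- **C₂.** $\|B^*\|_F\le M$, $\mathbb EZZ^\top=I_p$, and $\mathbb E\langle w,Z\rangle^4\le M$ for all unit vectors $w$.
- **C₃.** For almost every $z$, (1.1) holds and $G_z$ is $(\alpha,1/M)$-aligned at $F(B^*z)$.

Under C₁ and C₂, the prediction error $\mathbb E\|F(BZ)-F(B^*Z)\|^2$ lies between $\|B-B^*\|_F^2$ and $\kappa^2\|B-B^*\|_F^2$.

If $m\ge2$ and $\tau\in V$, then C₃ forces $\alpha\ge\arcsin\|\tau\|$. Indeed, $G_z(q+se)\to e-\tau$ as $s\to\infty$ for each unit vector $e$, and the largest value of $\angle(e-\tau,e)$ is $\arcsin\|\tau\|$.

### 1.3 Models of Computation

A *statistical query* (SQ) algorithm adaptively submits functions $g(Z,Y)\in[0,1]$. The oracle $\mathrm{VSTAT}(n)$ may return any number within

$$\max\{1/n,\sqrt{\pi(1-\pi)/n}\}$$

of $\pi=\mathbb Eg$ (Kearns, 1998; Feldman et al., 2017). This is the standard abstraction of procedures that use $n$ observations through averages, such as losses, gradients and Hessians.

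A statistic has *degree at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ observations. This is the samplewise degree of Brennan et al. (2021).

## 2 Algorithm

Let $\mathbb B=\{B:\|B\|_F\le M\}$, and let $\hat B_n$ be an exact minimizer of $R_n$ over $\mathbb B$. Define

$$\beta(\kappa)=\arcsin\frac{\kappa-1}{\kappa+1},\qquad c_0=\frac{\cos\{\alpha+\beta(\kappa)\}}{M(1+2M^{3/2})}.$$

Then $c_0>0$ exactly when $\cos\alpha>(\kappa-1)/(\kappa+1)$, that is, when $\kappa<\cot^2(\alpha/2)$.

**Algorithm 1: One-pass geometric quantile regression**

1. Set $B_0=0$.
2. For $j=1,\ldots,n$, set
$$B_j=\operatorname{Proj}_{\mathbb B}\Big\{B_{j-1}-\frac1{c_0j}\,\psi\big(F(B_{j-1}Z_j),Y_j\big)Z_j^\top\Big\}.$$
3. Return $B_n$.

The update omits the link derivatives from the gradient. This device is that of GLM-tron (Kakade et al., 2011), here in the stochastic approximation form of Juditsky and Nemirovski (2019).

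## 3 Main Results

### 3.1 Attainable Rates

**Theorem 1.** *Suppose C₁–C₃ hold and $n\ge2$. Let $C$ denote constants depending only on $\kappa,\alpha,M$.*

*(a) For every $x>0$, $\mathbb P(\|\hat B_n-B^*\|_F>x\sqrt{mp/n})\le C/x$.*

*(b) If $\kappa<\cot^2(\alpha/2)$, Algorithm 1 satisfies $\mathbb E\|B_n-B^*\|_F^2\le4p/(c_0^2n)$.*

*(c) If $\kappa<\cot^2(\alpha/2)$, an SQ algorithm making $O(mpn\log n)$ queries to $\mathrm{VSTAT}(n)$ returns $B$ with $\|B-B^*\|_F^2\le Cmp/n$.*

Part (a) is a version of the known-basis rate of Li et al. and serves as the benchmark. It holds on both sides of the threshold.

### 3.2 Lower Bounds

Our examples are single-index models. Given a law of $(t,Y)$ with $t\sim N(0,1)$ and a unit vector $w\in\mathbb R^p$, define $P_w$ by drawing $Z\sim N(0,I_p)$ and then drawing $Y$ given $t=\langle w,Z\rangle$. Under $P_\varnothing$, the variables $Z$ and $Y$ have these same marginals and are independent.

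Call the law of $(t,Y)$, together with links and a constant $M$, a *regular model* if the following hold.

1. For every $p$ and $w$, $P_w$ satisfies C₁–C₃ with $B^*=\mathbf 1w^\top$.
2. The links are $C^\infty$, with bounded derivatives of every positive order.
3. $Y$ is centered, has all moments, and satisfies $\operatorname{dist}(Y,V)\ge1/M$ almost surely. Its covariance has eigenfunctions $\phi_1,\phi_2,\ldots$ with strictly decreasing eigenvalues.

A regular model does not depend on $p$. By Theorem 1(a), $\hat B_n$ is consistent in it whenever $n/p\to\infty$.

**Theorem 2.** *Let $\tau$ be a finite linear combination of the $\phi_i$, let $\arcsin\|\tau\|<\alpha<\pi/2$, and let $\kappa>\cot^2(\alpha/2)$. For every sufficiently large $m$, there is a regular model with the following property. For each $\xi>0$ there is $c>0$ such that, if $w$ is uniform on the sphere, $p\to\infty$ and $n\le p^{2-\xi}$, then:*

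*(a) There is a $\mathrm{VSTAT}(n)$ oracle for $P_w$ against which every SQ algorithm making at most $\exp(p^c)$ queries returns an operator $\widehat{\mathcal O}$ satisfying*

$$\mathbb E_Z\|\widehat{\mathcal O}(Z)-F(B^*Z)\|^2\ge m/4$$

*with probability $1-o(1)$. The algorithm may know everything except $w$, and $\widehat{\mathcal O}$ need not have the form (1.1).*

*(b) Uniformly over statistics $T$ of $n$ observations with degree at most $p^c$,*

$$|\mathbb E_w\mathbb E_{P_w}T-\mathbb E_{P_\varnothing}T|\le o(1)\,\{\operatorname{Var}_{P_\varnothing}T\}^{1/2}.$$

Thus, over all response dimensions, $\cot^2(\alpha/2)$ is exactly the slope ratio at which the worst-case sample size of efficient SQ algorithms jumps from $O(p)$ to at least $p^{2-o(1)}$. Farther from the threshold, the exponent is unbounded.

**Theorem 3.** *Let $m\ge2$, $\tau\in V$, $\arcsin\|\tau\|<\alpha<\pi/2$ and $\kappa>1$. If an integer $r\ge2$ satisfies*

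$$15\,r\cos\alpha<1-1/\kappa,$$

*then there is a regular model for which conclusions (a) and (b) of Theorem 2 hold whenever $n\le p^{r-1/2-\xi}$.*

The difficulty is also visible in the criterion itself.

**Corollary 1.** *In the model constructed for Theorem 2, there are $c,\delta_0>0$, independent of $p$ and $w$, such that $R(0)-R(B^*)\ge c$ and*

$$R(B)-R(0)\ge c\|B\|_F^2\qquad\text{for }\|B\|_F\le\delta_0.$$

*If $n/p\to\infty$, then with probability tending to one, $R_n$ has a local minimizer at distance $\sqrt m+o(1)$ from $B^*$.*

**Remark 1.** The known-basis rate of Li et al. assumes $\max(m,p)^2=o(n)$. For fixed $m$, the exact minimizer needs only $p=o(n)$ under C₁–C₃. Theorem 2 shows that efficient SQ algorithms cannot lower the exponent $2$ above the threshold. Theorem 3 with $r\ge3$ shows that they can fail even when $p^2=o(n)$.

**Remark 2.** The quantile with index $\tau$ has spatial depth $1-\|\tau\|$, and every angle allowed in Theorem 3 satisfies $\cos\alpha<\{2(1-\|\tau\|)\}^{1/2}$. For fixed $\kappa>1$, the worst-case exponent therefore grows at least like the inverse square root of the depth as the depth tends to zero.

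**Remark 3.** The lower bounds concern the two models of Section 1.3, not all polynomial-time algorithms. They are worst-case statements: the links are constructed, the noise depends on the predictor, and $M$ is large. We do not settle the case $\kappa=\cot^2(\alpha/2)$, the exact threshold for a given small $m$, or the optimal exponent above the threshold.

## 4 Differences from Existing Results

Li et al. compute their estimator by gradient descent followed by Newton steps, and prove rates for the global minimizer. Regular models have the main features used in their proofs: smooth links, bounded inverse residual norms, and a positive definite Hessian at the truth, here in standardized coefficients. Our results show that these features do not ensure computability. We do not claim that C₁–C₃ coincide with their assumptions.

For conditional means, monotone links make estimation tractable (Kalai and Sastry, 2009; Kakade et al., 2011). Juditsky and Nemirovski (2019) show this for vector responses, with no upper limit on the slope ratio. Likewise, there is no limit in Theorem 1 when $m=1$, since then one may take $\alpha=0$. In contrast, the geometric loss couples the response coordinates, and monotonicity alone no longer suffices.

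The addition of angles behind Theorem 1(b) is classical in the study of products of positive operators (Strang, 1962; Gustafson, 1968). With $\alpha=\beta(\chi)$, our condition becomes $(\sqrt\kappa-1)(\sqrt\chi-1)<2$, the known positivity condition for symmetrized matrix products. Failure of that condition only defeats one proof for one iteration. Theorem 2 shows that it defeats every efficient SQ algorithm.

Damian et al. (2024), building on the moment-matching method of Diakonikolas et al. (2017), show that the difficulty of a Gaussian single-index model is governed by the first $j\ge1$ with $\mathbb E\{\mathrm{He}_j(t)\mid Y\}\ne0$. They construct nonmonotone links for which this exponent is large. Our Lemma 6 is a version of their lower bounds, proved here to cover Hilbert-valued responses. The use of Gaussian quadrature in Theorem 3 follows Diakonikolas et al. (2017). The new step is Lemma 5, which matches moments exactly while the conditional geometric quantile follows a curve that is strictly increasing in every coordinate. It loses nothing in $\alpha$ or $\kappa$, which is why the threshold is sharp.

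Diakonikolas et al. (2022) prove SQ hardness for single neurons with Massart noise, using specially built covariate distributions and activations that flatten out. Diakonikolas et al. (2026) and Compton and Schramm (2026) find computational gaps in the accuracy of contaminated and heteroscedastic linear regression. In our examples, the predictor is Gaussian, the quantile model is correct, the slopes are bounded below, and consistency itself is obstructed.

## 5 Technical Lemmas

### 5.1 Basic Inequalities

**Lemma 1** (Kantorovich inequality). *If $D$ is symmetric positive definite with condition number at most $\kappa$, then $\angle(Dx,x)\le\beta(\kappa)$ for $x\ne0$.*

*Proof.* Scale the spectrum into $[1,\kappa]$. Since $(D-I)(\kappa I-D)\succeq0$,

$$(1+\kappa)\langle Dx,x\rangle\ge\|Dx\|^2+\kappa\|x\|^2\ge2\sqrt\kappa\,\|Dx\|\|x\|.$$

Finally, $\cos\beta(\kappa)=2\sqrt\kappa/(1+\kappa)$. □

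**Lemma 2.** *Suppose C₁–C₃ hold. Let $B\in\mathbb B$, $\delta=\|B-B^*\|_F$ and $\Gamma(B)=\mathbb E\{\psi(F(BZ),Y)Z^\top\}$.*

*(a) $R(B)-R(B^*)\ge\delta^2/\{2M(1+2M^{3/2})\}$.*

*(b) If $c_0>0$, then $\langle\Gamma(B),B-B^*\rangle\ge c_0\delta^2$.*

*(c) For every fixed $B'$ and $x>0$,*

$$\mathbb E\sup_{\|B-B'\|_F\le x}|(R_n-R)(B)-(R_n-R)(B')|\le12\kappa x\sqrt{mp/n}.$$

*Proof.* Put $\Delta=(B-B^*)Z$. Then $\mathbb E\|\Delta\|^2=\delta^2$, and Minkowski's inequality gives $\mathbb E\|\Delta\|^4\le M\delta^4$. By Cauchy–Schwarz and $\delta\le2M$,

$$\mathbb E\min(\|\Delta\|^2,\|\Delta\|)\ge\mathbb E\frac{\|\Delta\|^2}{1+\|\Delta\|}\ge\frac{\delta^4}{\delta^2+\mathbb E\|\Delta\|^3}\ge\frac{\delta^2}{1+2M^{3/2}}.\tag{5.3}$$

Put $q=F(B^*Z)$ and $d=F(BZ)-q$. Then $d=D\Delta$, where $D$ is diagonal with entries in $[1,\kappa]$. In particular, $\|d\|\ge\|\Delta\|$. Part (a) follows from (5.3) and

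$$R(B)-R(B^*)=\mathbb E\int_0^1\langle G_Z(q+sd),d\rangle\,ds\ge\frac1{2M}\mathbb E\min(\|d\|^2,\|d\|).$$

For (b), Lemma 1 and (1.2) give $\angle(G_Z(q+d),\Delta)\le\alpha+\beta(\kappa)$ when $\Delta\ne0$. Also $\|G_Z(q+d)\|\ge M^{-1}\min(\|\Delta\|,1)$. Since $\langle\Gamma(B),B-B^*\rangle=\mathbb E\langle G_Z(q+d),\Delta\rangle$, the claim follows from (5.3).

For (c), we use the contraction inequality of Maurer (2016). For $L$-Lipschitz functions $h_j:\mathbb R^m\to\mathbb R$, independent random signs, and any set of tuples $(s_1,\ldots,s_n)$, it states that

$$\mathbb E\sup\sum_j\epsilon_jh_j(s_j)\le\sqrt2L\,\mathbb E\sup\sum_{j,i}\epsilon_{ji}s_{ji}.$$

The loss difference is $2\kappa$-Lipschitz in $s_j=(B-B')Z_j$, and the last expectation is at most $x\sqrt{nmp}$. Symmetrization and removal of the absolute value each cost a factor $2$. □

### 5.2 Response Laws with Prescribed Alignment

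In this subsection and the next, $m\ge2$, $\tau\in V$ and $\arcsin\|\tau\|<\alpha<\pi/2$.

Let $W=\sum_{i>m}\epsilon_ic_i\phi_i$, where the $\epsilon_i$ are independent random signs and the $c_i>0$ are strictly decreasing with $\sum c_i^2=1$. We use responses $y+bW$, where $(y,b)\in V\times(0,\infty)$ is independent of $W$. The *field* of a finite signed measure $\nu$ on such pairs is

$$G_\nu(u)=\int\left\{\frac{u-y}{(\|u-y\|^2+b^2)^{1/2}}-\tau\right\}\nu(dy,db).$$

All our measures are supported on a set $\{b\ge b_0\}$ with $b_0>0$. Their fields are smooth, and

$$\|G_\nu\|_{C^2}\le C(b_0)\|\nu\|,\tag{5.4}$$

where $\|\nu\|$ is the total variation norm.

For a probability measure $\nu$, $G_\nu$ is the expected score of $y+bW$. It is the gradient of a coercive function with positive definite Hessian, so it has a unique zero. That zero is the geometric $\tau$-quantile of $y+bW$ in all of $\mathcal H_Y$, because symmetry of $W$ makes the gradient vanish on $V^\perp$. The quantile is unique since the law is not supported on a line.

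**Lemma 3.** *Let $\nu$ be a probability measure with $G_\nu(0)=0$ and $\sup_{u\ne0}\angle(G_\nu(u),u)<\alpha$. There are $\delta,c>0$ such that every map $\tilde G$ with $\|\tilde G-G_\nu\|_{C^1}\le\delta$ and $\tilde G(q)=0$ is $(\alpha,c)$-aligned at $q$. Moreover, $\|q\|\le\|\tilde G(0)\|/c$.*

*Proof.* On the unit ball, $DG_\nu\succeq c_1I$ for some $c_1>0$. Monotonicity along rays then gives

$$\langle G_\nu(d),d\rangle\ge c_1\min(\|d\|^2,\|d\|).$$

Since $\|G_\nu(q)\|\le\delta$, taking $\delta<c_1$ yields $\|q\|\le\delta/c_1<1$.

The map $E(d)=\tilde G(q+d)-G_\nu(d)$ vanishes at zero and has $C^1$ norm at most $C\delta$, by (5.4). Hence

$$\|E(d)\|\le C\delta\min(\|d\|,1)\le(C\delta/c_1)\|G_\nu(d)\|.$$

For small $\delta$, this proves (1.2) with $c=c_1/2$. Taking $d=-q$ in (1.2) proves the last assertion. □

Write $[x]=(1+\|x\|^2)^{1/2}$ and $S(x)=x/[x]$. For $\|g\|<1$, put $x_g=g/(1-\|g\|^2)^{1/2}$, so that $S(x_g)=g$.

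**Lemma 4.** *(a) There are $y_0\in V$ and $\sigma,c>0$ such that the field of $N(y_0,\sigma^2I)\otimes\delta_1$ is $(\alpha,c)$-aligned at zero.*

*(b) Let $v,h\in V$ be nonzero with $\angle(v,h)<\alpha$, and let $\vartheta>0$. There is a finitely supported probability measure $\nu$ that satisfies the hypotheses of Lemma 3 and*

$$\|DG_\nu(0)^{-1}h-v\|\le\vartheta.$$

*Proof.* We have $[x_g+d]\{S(x_g+d)-g\}=d+([x_g]-[x_g+d])g$. The last term has norm at most $\|g\|\|d\|$, so

$$\angle\big(S(x_g+d)-g,\ d\big)\le\arcsin\|g\|.\tag{5.5}$$

(a) By (5.5), Lemma 3 applies to the point mass at $(-x_\tau,1)$. Adding $N(0,\sigma^2I)$ noise to $y$ changes its field by $O(\sigma)$ in $C^1$. Take $\sigma$ small and translate the zero of the new field to the origin.

(b) Choose $\chi=1+a^2$ with $\beta(\chi)=\angle(v,h)$. For orthonormal $e,e'$, the vectors $\sqrt\chi e+e'$ and $e+\sqrt\chi e'$ make the angle $\beta(\chi)$. We can therefore choose $e,e'$ so that these vectors are positive multiples of $v$ and $h$.

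Put $T(u)=\{S(u-ae)+S(u+ae)\}/2$ and $A_\pm=[u\mp ae]$. From $A_-^2-A_+^2=4a\langle u,e\rangle$ we obtain

$$T(u)=\frac12\Big(\frac1{A_+}+\frac1{A_-}\Big)\Big\{I-\frac{4a^2}{(A_++A_-)^2}ee^\top\Big\}u.$$

The triangle inequality in $V\times\mathbb R$ gives $A_++A_-\ge2\sqrt\chi$. The matrix in braces thus has spectrum in $[1/\chi,1]$, and Lemma 1 gives $\angle(T(u),u)\le\beta(\chi)$.

Furthermore, $DT(0)=\chi^{-1/2}\{I-(1-1/\chi)ee^\top\}$ maps $\sqrt\chi e+e'$ to $\chi^{-1}(e+\sqrt\chi e')$. It therefore maps $v$ to a positive multiple of $h$.

Choose $\gamma\in(0,1)$ such that $g=\tau/(1-\gamma)$ satisfies $\|g\|<\sin\alpha$. Choose $b>0$ with $\gamma b^{-1}DT(0)v=h$. Let $\nu$ put mass $\gamma/2$ at each of $(\pm bae,b)$ and mass $1-\gamma$ at $(-Lx_g,L)$. Then

$$G_\nu(u)=\gamma T(u/b)+(1-\gamma)\{S(x_g+u/L)-g\}.$$

Both terms vanish at zero. Each makes an angle at most $\max\{\beta(\chi),\arcsin\|g\|\}<\alpha$ with $u$, and hence so does their sum. Finally, $DG_\nu(0)\to\gamma b^{-1}DT(0)$ as $L\to\infty$. □

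### 5.3 Construction of Hard Models

The next lemma reduces the lower bounds to a geometric problem. On the $a$th of several sets of index values, the quantile will move in a direction close to $v_a$. The noise turns this motion into a score in direction $h_a$, and these scores cancel.

**Lemma 5.** *Let $k\ge1$. Suppose probability measures $\mu_1,\ldots,\mu_A$ on $\mathbb R$, nonzero vectors $v_a,h_a\in V$, and a smooth curve $\Phi_0:\mathbb R\to V$ satisfy the following.*

*(D1) The $\mu_a$ have bounded densities and disjoint compact supports. They have the moments of $N(0,1)$ up to order $k$, and a common moment of order $k+1$.*

*(D2) Every coordinate of $\Phi_0'$ lies in $(1,\kappa)$, $\Phi_0''$ has compact support, and $\Phi_0(t)=tv_a$ on $\operatorname{supp}\mu_a$.*

*(D3) $\angle(v_a,h_a)<\alpha$ for every $a$, and $\sum_ah_a=0$.*

*Then there is a regular model such that*

$$\mathbb E\{\mathrm{He}_j(t)\mid Y\}=0,\qquad1\le j\le k,\tag{5.6}$$

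*and the law of $(t,Y)$ has a square-integrable density with respect to the product of its marginals. The curve $(f_1(t),\ldots,f_m(t))$ can be taken equal to $\Phi_0(t)$ outside any prescribed neighborhood of the supports.*

*Proof.* **Step 1: fixed ingredients.** By (D1), there is $\eta\in(0,1/A)$ such that

$$\mu_0=N(0,1)-\eta\sum_{a=1}^A\mu_a$$

is a positive measure. Then $\int\mathrm{He}_j\,d\mu_a=0$ for $0\le a\le A$ and $1\le j\le k$.

For $a\ge1$, choose smooth cutoffs $\zeta_a$ equal to one on $\operatorname{supp}\mu_a$, with disjoint compact supports inside the prescribed neighborhood. Let $\mathcal I$ be a compact interval containing these supports. Since $\mu_a$ has a density, there are polynomials $\pi_{a,j}$ with

$$\int\mathrm{He}_i\,\pi_{a,j}\,d\mu_a=\mathbb I\{i=j\},\qquad0\le i\le k,\quad1\le j\le k.$$

Let $K_1$ bound all $|\pi_{a,j}|$ on $\mathcal I$.

Take $y_0,\sigma$ from Lemma 4(a). Take $\nu_a$ from Lemma 4(b), applied to $v_a,h_a$ and a number $\vartheta$ specified in Step 3. Write $H_a=DG_{\nu_a}(0)$.

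With $\omega=(1-\|\tau\|)/2$, define

$$\Lambda_h=\sum_{i=1}^m\sum_\pm\Big(\frac1{2m}\mp\frac{\langle h,\phi_i\rangle}{2\omega}\Big)\delta_{(-x_{\tau\pm\omega\phi_i},\,1)}.$$

This measure is affine in $h$, and its field at zero equals $-h$. If $\|h\|\le\omega/m$, it is a probability measure bounded by $2\Lambda_0$. Choose $K_2$ such that $\|th_a\|/K_2\le\omega/m$ for all $a$ and $t\in\mathcal I$.

Let $\mathcal F$ be the set of curves $\Phi$ that equal $\Phi_0$ off $\mathcal I$ and whose coordinates have all difference quotients in $[1,\kappa]$. It is nonempty and convex. By the Arzelà–Ascoli theorem, it is compact for the uniform distance.

**Step 2: a moment-matching law for each curve.** Let $\varepsilon>0$ be small and $\Phi\in\mathcal F$. Constants in $O(\cdot)$ may depend on Step 1, but not on $\varepsilon$, $\Phi$ or $t$. Define

$$P_{0,t}=N\big(\varepsilon\Phi(t)+y_0/\varepsilon,\ \sigma^2\varepsilon^{-2}I\big)\otimes\delta_{1/\varepsilon}.$$

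By Lemma 4(a) and scaling, its field is $(\alpha,c\varepsilon)$-aligned at $\varepsilon\Phi(t)$. Put

$$\Xi_j=\int\mathrm{He}_j(t)P_{0,t}\,\mu_0(dt),\qquad\Xi=K_1\sum_{j=1}^k|\Xi_j|.$$

Each $\Xi_j$ has total mass zero. We may replace $P_{0,t}$ in the integral by $P_{0,t}-P_{0,0}$, whose norm is $O(\varepsilon^2|t|)$. Thus $\|\Xi\|=O(\varepsilon^2)$.

For $a\ge1$ and $t\in\mathcal I$, define

$$\begin{aligned}P_{a,t}={}&\Big(1-K_2\varepsilon-\varepsilon^2-\frac{\|\Xi\|}{A\eta}\Big)\nu_a+K_2\varepsilon\,\Lambda_{th_a/K_2}\\&+\frac1{A\eta}\Big\{\Xi-\sum_{j=1}^k\pi_{a,j}(t)\Xi_j\Big\}+\varepsilon^2\Omega,\end{aligned}\tag{5.7}$$

where $\Omega$ is a Gaussian law on $V\times\{1\}$. For small $\varepsilon$, this is a probability measure. Give $(t,y,b)$ the joint law

$$\mu_0(dt)P_{0,t}+\eta\sum_{a=1}^A\mu_a(dt)P_{a,t}.\tag{5.8}$$

Then $t\sim N(0,1)$, and $b$ is bounded below by a positive constant independent of $\varepsilon$.

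The sole purpose of $\Omega$ is to fix the covariance. Its total weight in (5.8) is $\lambda=A\eta\varepsilon^2$. Let $\mathfrak m_1$ and $\mathfrak m_2$ be the contributions of all other terms to $\mathbb Ey$ and $\mathbb Eyy^\top$. For fixed $\varepsilon$, they are bounded over $\mathcal F$. Give $\Omega$ mean $-\mathfrak m_1/\lambda$ and second-moment matrix $(\Sigma-\mathfrak m_2)/\lambda$. Here $\Sigma$ is a diagonal matrix, independent of $\Phi$, with strictly decreasing entries. Take these entries larger than the maximum of $b^2$, and large enough that $\Omega$ is nondegenerate for every $\Phi$. Then $\mathbb Ey=0$ and $\mathbb Eyy^\top=\Sigma$.

Now integrate $\mathrm{He}_j(t)$ against (5.8) in the variable $t$, for $1\le j\le k$.

- The first term of (5.8) contributes $\Xi_j$.
- The terms of (5.7) that do not depend on $t$ contribute zero.
- The linear parts of $\Lambda_{th_a/K_2}$ contribute zero in total, because $\int t\,\mathrm{He}_j\,d\mu_a$ does not depend on $a\ge1$ and $\sum_ah_a=0$.
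- The polynomial terms contribute $-\Xi_j$.

Hence $\mathbb E\{\mathrm{He}_j(t)\mid y,b\}=0$ for every $\Phi\in\mathcal F$.

**Step 3: a curve that equals the quantile.** Let $G_{a,t}$ be the field of $P_{a,t}$ and let $q_a(t)$ be its zero. By (5.4) and (5.7), uniformly on $\mathcal I$,

$$\|G_{a,t}-G_{\nu_a}\|_{C^1}=O(\varepsilon),\qquad G_{a,t}(0)=-\varepsilon th_a+O(\varepsilon^2),$$

$$\partial_tG_{a,t}(u)=-\varepsilon h_a+O(\varepsilon\|u\|+\varepsilon^2).$$

Lemma 3 shows that $G_{a,t}$ is $(\alpha,c)$-aligned at $q_a(t)$, with a common $c>0$, and that $q_a(t)=O(\varepsilon)$. Therefore $DG_{a,t}=H_a+O(\varepsilon)$ on the segment from zero to $q_a(t)$. By the implicit function theorem $q_a$ is smooth, and

$$q_a(t)=\varepsilon tH_a^{-1}h_a+O(\varepsilon^2),\qquad q_a'(t)=\varepsilon H_a^{-1}h_a+O(\varepsilon^2).$$

Define

$$(\mathcal T\Phi)(t)=\Phi_0(t)+\sum_{a=1}^A\zeta_a(t)\{q_a(t)/\varepsilon-tv_a\}.$$

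Then $\|\mathcal T\Phi-\Phi_0\|_{C^1}\le C\vartheta+O(\varepsilon)$, where $C$ depends only on $\mathcal I$ and the cutoffs. By (D2), the coordinates of $\Phi_0'$ range over a compact subset of $(1,\kappa)$. Choosing first $\vartheta$ and then $\varepsilon$ small gives $\mathcal T(\mathcal F)\subset\mathcal F$.

To check continuity of $\mathcal T$, take a uniformly convergent sequence in $\mathcal F$. Gaussian laws depend continuously on their means in total variation weighted by $1+\|y\|^2$. Hence $\Xi_j$, $\Xi$, $\mathfrak m_1$, $\mathfrak m_2$ and $\Omega$ converge. By (5.4), the fields converge uniformly in $(t,u)$. Their zeros then converge uniformly by (1.2).

Schauder's theorem gives $\Phi\in\mathcal F$ with $\mathcal T\Phi=\Phi$. This curve is smooth, and (D2) gives $q_a(t)=\varepsilon\Phi(t)$ on $\operatorname{supp}\mu_a$.

**Step 4: verification.** Use this curve, let $f_i$ be its coordinates, and set $Y=(y+bW)/\varepsilon$. Given $t$, the law of $(y,b)$ is a mixture of measures whose fields are all aligned at $\varepsilon\Phi(t)$, with angle $\alpha$ and a common positive constant. Thus $Y$ has conditional quantile $\Phi(t)$, and C₃ holds for large $M$.

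The remaining properties of a regular model follow from the choices of $W$, $\Sigma$ and $\mathcal F$ and from the Gaussian tails. Since $W$ is independent of $(t,y,b)$, Step 2 gives (5.6).

For square integrability, let $\bar P$ be the marginal law of $(y,b)$ and put $\mathcal D(P,Q)=\int(dP/dQ)^2dQ$. By convexity and data processing, it suffices to show that $\int\mathcal D(P_{a,t},\bar P)\mu_a(dt)<\infty$ for $0\le a\le A$. For $a\ge1$, (5.7) gives

$$P_{a,t}\le2\int P_{a,s}\,\mu_a(ds)\le2\bar P/\eta.$$

For $a=0$, use $\bar P\ge\int P_{0,s}\,\mu_0(ds)$ and convexity in the second argument:

$$\mathcal D(P_{0,t},\bar P)\le C\int\mathcal D(P_{0,t},P_{0,s})\,\mu_0(ds)\le C\int\exp\{\varepsilon^4m\kappa^2(t-s)^2/\sigma^2\}\,\mu_0(ds).$$

Since $\mu_0\le N(0,1)$, this is $\mu_0$-integrable provided $\varepsilon$ was also chosen with $\varepsilon^4m\kappa^2/\sigma^2<1/4$. □

### 5.4 From Matched Moments to Lower Bounds

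**Lemma 6.** *A model given by Lemma 5 satisfies conclusions (a) and (b) of Theorem 2 whenever $n\le p^{(k+1)/2-\xi}$.*

*Proof.* Expand the square-integrable density in Hermite polynomials. By (5.6),

$$L_w:=\frac{dP_w}{dP_\varnothing}=1+\sum_{j>k}\ell_j(Y)\frac{\mathrm{He}_j(\langle w,Z\rangle)}{\sqrt{j!}},\qquad C_0:=\sum_{j>k}\mathbb E\ell_j^2<\infty.$$

Consequently,

$$K(w,w'):=\mathbb E_{P_\varnothing}(L_w-1)(L_{w'}-1)=\sum_{j>k}(\mathbb E\ell_j^2)\langle w,w'\rangle^j.$$

For independent uniform unit vectors and $q\ge2$, comparison with a Gaussian vector gives $\mathbb E|\langle w,w'\rangle|^q\le(q/p)^{q/2}$. With $l=p^{\xi/(k+1)}$, it follows that

$$n\|K\|_{L^l}\le nC_0\{(k+1)l/p\}^{(k+1)/2}=O(p^{-\xi/2}).\tag{5.9}$$

We take $c=\xi/(2k+2)$.

*Statistical queries.* Let a query $g$ have means $\pi_w$ and $\pi_\varnothing$, and variance $v$ under $P_\varnothing$. The oracle returns $\pi_\varnothing$ when that answer is permitted, and $\pi_w$ otherwise. If it is not permitted, then $v>0$ and

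$$v\le\pi_\varnothing(1-\pi_\varnothing)\le\pi_w(1-\pi_w)+|\pi_w-\pi_\varnothing|\le2n(\pi_w-\pi_\varnothing)^2.$$

Let $E$ be the set of such $w$ on which $\pi_w-\pi_\varnothing$ has a given sign, and let $s$ be its uniform measure. Integrating over $E$ and applying the Cauchy–Schwarz and Hölder inequalities gives

$$\frac{s^2}{2n}\le\iint_{E\times E}K(w,w')\,dw\,dw'\le s^{2-2/l}\|K\|_{L^l}.$$

By (5.9), $s\le e^{-l}$ for large $p$.

Fix the random seed of the algorithm and run it with all answers taken from $P_\varnothing$. By a union bound, this run coincides with the actual run for all but an $o(1)$ fraction of $w$. Its output $\widehat{\mathcal O}$ does not depend on $w$. We may assume that $\widehat{\mathcal O}$ is square integrable and, after projection, $V$-valued.

Gaussian integration by parts gives $\mathbb E\{F(B^*Z)Z^\top\}=aw^\top$, where $a_i=\mathbb Ef_i'(t)\ge1$. Put $\hat A=\mathbb E\{\widehat{\mathcal O}(Z)Z^\top\}$ and $x=\hat A^\top a/\|a\|^2$. Bessel's inequality yields

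$$\mathbb E\|\widehat{\mathcal O}(Z)-F(B^*Z)\|^2\ge\|\hat A-aw^\top\|_F^2\ge m\|x-w\|^2.$$

If $\|x-w\|<1/2$, then $\langle x/\|x\|,w\rangle^2>3/4$, which has probability at most $4/(3p)$. This proves (a).

*Low degree.* The likelihood ratio of the sample is $\mathbb E_w\prod_{i=1}^nL_w(Z_i,Y_i)$. Expanding in the centered factors $L_w-1$ gives its orthogonal Hoeffding decomposition. The components of orders $1,\ldots,D$, where $D\le l$, have total squared norm

$$\sum_{s=1}^D\binom ns\mathbb EK^s\le\sum_{s\ge1}(n\|K\|_{L^l})^s=o(1).$$

Cauchy–Schwarz proves (b). □

## 6 Proofs of the Main Theorems

### 6.1 Proof of Theorem 1

(a) Put $r_n=\sqrt{mp/n}$. We have $R_n(\hat B_n)\le R_n(B^*)$. By Lemma 2(a), Lemma 2(c) and Markov's inequality, the probability that $2^jxr_n<\|\hat B_n-B^*\|_F\le2^{j+1}xr_n$ is at most $C/(2^jx)$. Sum over $j\ge0$.

(b) Put $e_j=\mathbb E\|B_j-B^*\|_F^2$. The projection is nonexpansive and $\|\psi\|\le2$, so Lemma 2(b) gives

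$$e_j\le(1-2/j)e_{j-1}+C_1/j^2,\tag{6.10}$$

with $C_1=4p/c_0^2$. Thus $e_2\le C_1/4$, and induction gives $e_j\le C_1/j$ for $j\ge2$.

(c) Each entry $g$ of $\psi(F(BZ),Y)Z^\top$ has $\mathbb Eg^4\le16M$. Write its positive part as

$$g_+=\min(g_+,1)+\sum_{l\ge0}2^lg_l,\qquad g_l=\min\{(2^{-l}g_+-1)_+,1\}.$$

Then $\mathbb Eg_l\le16M2^{-4l}$. Query the first term and those $g_l$ with $2^l\le\sqrt n$, and treat the negative part in the same way. The tolerances and the omitted terms sum to at most $C/\sqrt n$. Thus $O(mp\log n)$ queries determine $\Gamma(B)$ within $\epsilon=C\sqrt{mp/n}$ in Frobenius norm.

Run $n$ projected steps with these approximations and step sizes $2/(c_0j)$. Bessel's inequality gives $\|\Gamma(B)\|_F\le2$. Also $c_0\delta^2-\epsilon\delta\ge c_0\delta^2/2-\epsilon^2/(2c_0)$. Hence $e_j=\|B_j-B^*\|_F^2-\epsilon^2/c_0^2$ satisfies (6.10) with $C_1=4(2+\epsilon)^2/c_0^2$. The same induction finishes the proof. □

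### 6.2 Proof of Theorem 2

We verify (D1)–(D3) with $k=3$ and $A=m$, taking $m$ large enough that $\tau\in V$.

*Directions.* Choose $1<s_-<s_+<\kappa$ with $\kappa'=s_+/s_->\cot^2(\alpha/2)$. Let $v$ have $\lfloor m/(\kappa'+1)\rfloor$ coordinates equal to $s_+$ and the others equal to $s_-$. Let $h$ be its projection onto $\mathbf 1^\perp$.

As $m\to\infty$, the coordinates of $v/s_-$ have mean tending to $2\kappa'/(\kappa'+1)$ and mean square tending to $\kappa'$. Hence

$$\cos\angle(v,h)=\frac{\|h\|}{\|v\|}\longrightarrow\frac{\kappa'-1}{\kappa'+1}>\cos\alpha.$$

For large $m$, the $m$ cyclic shifts $(v_a,h_a)$ of $(v,h)$ satisfy (D3).

*Measures.* Let $J>8$ and $\mathfrak m=J^{2m+1}$. For each $a\in\{1,\ldots,m\}$, put $x=J^{-2a}$, $y=J^{2a}$ and $z=J^{2m+2a}$. Let $T_a$ take these three values with respective probabilities

$$\frac{\mathfrak m-1+(y-1)(z-1)}{(y-x)(z-x)},\qquad\frac{x+z(1-x)-\mathfrak m}{(y-x)(z-y)},\qquad\frac{\mathfrak m-x-y+xy}{(z-x)(z-y)}.$$

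These numbers are positive, since $z(1-x)>\mathfrak m>x+y$. By Lagrange interpolation, they sum to one and give $\mathbb ET_a=1$ and $\mathbb ET_a^2=\mathfrak m$.

Let $U$ be uniform on $[u_0,2u_0]$, where $u_0^2=3/7$, so that $\mathbb EU^2=1$. Let $\mu_a$ be the law of $\epsilon U\sqrt{T_a}$, where $\epsilon$ is a random sign and the three factors are independent. Its first four moments are $0,1,0,\mathfrak m\,\mathbb EU^4$. Its support consists of the intervals $\pm J^l[u_0,2u_0]$ with $l\in\{-a,a,m+a\}$. Thus (D1) holds.

*Curve.* Define a curve to equal $tv_a$ on $J^l[u_0/2,4u_0]$ for $l\in\{-a,a,m+a\}$. Interpolate linearly between these intervals, continue the first piece to zero and the last to infinity, and extend as an odd function.

Between consecutive endpoints $t_1<t_2$, with values $t_1v_a$ and $t_2v_{a'}$, the slope is

$$v_{a'}+\frac{t_1}{t_2-t_1}(v_{a'}-v_a).$$

Since $t_2/t_1\ge J/8$, all its coordinates lie in $(1,\kappa)$ for large $J$. Convolution with a narrow even mollifier gives a curve $\Phi_0$ that satisfies (D2) and is linear near zero.

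Apply Lemma 5 with a neighborhood of the supports that stays away from zero, so that the links are also linear near zero. Lemma 6 completes the proof. □

### 6.3 Proof of Theorem 3

We use two types, denoted $\pm$, and $k=2r-2$. Let $T_+$ and $T_-$ have the Gauss–Hermite quadrature laws with $r$ and $r+1$ nodes. Both have the moments of $N(0,1)$ up to order $2r-1$. The nodes are eigenvalues of Jacobi matrices with zero diagonal and off-diagonal entries at most $\sqrt r$, so they lie in $[-2\sqrt r,2\sqrt r]$.

Let $x_1,\ldots,x_r$ be the zeros of $\mathrm{He}_r$, and let $y$ be a zero of $\mathrm{He}_{r+1}$. The identities $\mathrm{He}_{r+1}=x\mathrm{He}_r-\mathrm{He}_r'$ and $\mathrm{He}_r''=x\mathrm{He}_r'-r\mathrm{He}_r$ give

$$\sum_{j=1}^r\frac1{(y-x_j)^2}=\Big(\frac{\mathrm{He}_r'(y)}{\mathrm{He}_r(y)}\Big)^2-\frac{\mathrm{He}_r''(y)}{\mathrm{He}_r(y)}=y^2-(y^2-r)=r.$$

The two node sets are therefore at distance at least $r^{-1/2}$. They have disjoint closed neighborhoods $I_\pm$, each a finite union of bounded intervals, such that

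$$|t|+|t'|\le5r|t-t'|,\qquad t\in I_+,\quad t'\in I_-.\tag{6.11}$$

Let $T'$ be an independent variable with a bounded, compactly supported density and Gaussian moments up to order $2r-1$. To obtain one, restrict the Gaussian density to a large interval. Then add on $[-1,1]$ the polynomial of degree at most $2r-1$ that restores the moments of orders $0,\ldots,2r-1$. This correction tends uniformly to zero as the interval grows, so the density stays nonnegative.

Let $\mu_\pm$ be the law of $\sqrt{1-\delta^2}\,T_\pm+\delta T'$. For small $\delta>0$, its support lies in the interior of $I_\pm$, and (D1) holds.

By (6.11), the function equal to $\pm t$ on $I_\pm$ is $5r$-Lipschitz. Extend it by linear interpolation, with constant tails, and mollify. This gives a smooth $g$ with $|g'|\le5r$ and $g(t)=\pm t$ on $\operatorname{supp}\mu_\pm$.

Let $e\in\{0,\pm1\}^m$ have $\lfloor m/2\rfloor$ entries of each sign. Then $e\perp\mathbf 1$ and $\|e\|^2\ge2m/3$. With $\lambda=(\kappa-1)/(12r)$, set

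$$\Phi_0(t)=\frac{1+\kappa}2\,t\mathbf 1+\lambda g(t)e,\qquad v_\pm=\frac{1+\kappa}2\mathbf 1\pm\lambda e,\qquad h_\pm=\pm e.$$

Since $5r\lambda<(\kappa-1)/2$, (D2) holds. Finally,

$$\cos\angle(v_\pm,h_\pm)=\frac{\lambda\|e\|}{\|v_\pm\|}\ge\frac{\lambda\sqrt{2/3}}\kappa\ge\frac{1-1/\kappa}{15r}>\cos\alpha,$$

so (D3) holds. Apply Lemmas 5 and 6. □

## 7 Proof of the Corollary

The bound on $R(0)-R(B^*)$ is Lemma 2(a).

Put $\varphi_Y(s)=\rho_\tau(Y-F(s))$ for $s\in V$. Since $\operatorname{dist}(Y,V)\ge1/M$ and the link derivatives are bounded, the first three derivatives of $\varphi_Y$ are bounded uniformly in $Y$ and $s$. The Hessian of $u\mapsto\|Y-u\|$ on $V$ is positive definite because $Y\notin V$. As $F$ is linear and invertible near zero, $H=\mathbb E\nabla^2\varphi_Y(0)$ is positive definite. It does not depend on $p$ or $w$.

By (5.6), $\mathbb E(Z\mid Y)=0$ and $\mathbb E(ZZ^\top\mid Y)=I_p$. Taylor's formula therefore gives

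$$R(B)-R(0)=\tfrac12\operatorname{tr}(B^\top HB)+O(\|B\|_F^3),$$

uniformly in $p$ and $w$. This proves the quadratic bound.

If $n/p\to\infty$, choose $\delta_n\to0$ with $\delta_n\sqrt{n/p}\to\infty$. By Lemma 2(c) with $B'=0$, with probability tending to one, $R_n(B)>R_n(0)$ on the whole sphere $\|B\|_F=\delta_n$. The minimum over the enclosed ball is then attained in its interior and is a local minimum of $R_n$. Since $\|B^*\|_F=\sqrt m$, the claim follows. □

## Bibliography

Brennan, M., G. Bresler, S. B. Hopkins, J. Li, and T. Schramm (2021). Statistical query algorithms and low-degree tests are almost equivalent. In *Conference on Learning Theory*.

Chakraborty, A. and P. Chaudhuri (2014). The spatial distribution in infinite dimensional spaces and related quantiles and depths. *Annals of Statistics 42*, 1203–1231.

Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. *Journal of the American Statistical Association 91*, 862–872.

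Compton, S. and T. Schramm (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Damian, A., L. Pillaud-Vivien, J. D. Lee, and J. Bruna (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Diakonikolas, I., C. Gao, D. M. Kane, A. Pensia, and D. Xie (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.

Diakonikolas, I., D. M. Kane, L. Ren, and Y. Sun (2022). SQ lower bounds for learning single neurons with Massart noise. arXiv:2210.09949.

Diakonikolas, I., D. M. Kane, and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *IEEE Symposium on Foundations of Computer Science*.

Feldman, V., E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM 64*(2).

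Gustafson, K. (1968). The angle of an operator and positive operator products. *Bulletin of the American Mathematical Society 74*, 488–492.

Juditsky, A. and A. Nemirovski (2019). Signal recovery by stochastic optimization. arXiv:1903.07349.

Kakade, S. M., A. T. Kalai, V. Kanade, and O. Shamir (2011). Efficient learning of generalized linear and single index models with isotonic regression. In *Advances in Neural Information Processing Systems*.

Kalai, A. T. and R. Sastry (2009). The Isotron algorithm: High-dimensional isotonic regression. In *Conference on Learning Theory*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM 45*, 983–1006.

Kovalev, L. V. (2007). Quasiconformal geometry of monotone mappings. *Journal of the London Mathematical Society 75*, 391–408.

Li, B., A. T. K. Wan, M. Yu, and Y. Zhou (n.d.). Supplement to "Function-on-function geometric quantile regression with a distributed extension". Manuscript.

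Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*.

Strang, W. G. (1962). Eigenvalues of Jordan products. *American Mathematical Monthly 69*, 37–40.
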